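# On the degeneracy of first-order graph priors in Bayesian semi-supervised learning and the price of the maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the graph $\mathtt p$-Laplacian and related regularizers, which succeed in optimization with few labels, can serve as priors in the large data limit. We show that on manifolds of dimension at least two they have no nondegenerate continuous limit. For arbitrary graphs, weights, scalings and convex edge penalties, draws from a continuous limit have the form $w+v\circ\chi$, where only $v$ is random and $\chi$ maps into a space of dimension at most one. On the sphere, rotation-invariant limits are random constants. The same one-dimensional structure holds for every prior on continuous functions, Gaussian or not, whose posterior mean obeys the maximum principle.

## 1. Introduction

The purpose of this paper is to decide whether the first-order regularizers of graph-based semi-supervised learning have Bayesian counterparts that survive the large data limit. Given a few labels and many unlabeled inputs on a manifold of dimension $m\ge2$, classical Laplacian regularization forgets the labels in that limit. Two remedies are known:

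i) Raise the order of the regularizer, using a power of the graph Laplacian.

ii) Keep first differences but change how they are penalized, through an exponent $\mathtt p>m$ or a reweighting of the edges.

Suitably scaled, both give consistent optimization methods. The second preserves sparsity and, in its pairwise forms, the maximum principle.

García Trillos, Kaplan, Samakhoana and Sanz-Alonso (2020) showed that the first remedy also works in the Bayesian formulation. Their truncated graph priors, with covariance $(\alpha I+\Delta_{\mathcal M_n})^{-s/2}$ and $s>2m$, yield posteriors that converge to a continuum posterior. They mention the $\mathtt p$-Laplacian as an alternative, with $\mathtt p$ in the role of $s$, and note that it is harder to sample. Two questions arise:

I) Does some choice of penalty, weights and scaling give a first-order prior with a nondegenerate limit on continuous functions?

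II) Is there any nondegenerate prior on continuous functions, graph-based or not, whose posterior mean obeys the maximum principle?

We prove that both answers are negative when $m\ge2$. The analogy between $\mathtt p$ and $s$ therefore holds for posterior modes but fails for posterior distributions.

### 1.1 Problem Description

Let $\mathcal M_n$ consist of $n$ distinct points on a compact connected $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$ with uniform measure $\gamma$. The model case is a prior $\pi_n(du)\propto e^{-R(u)}du$ on $\mathbb R^n$ with
$$R(u)=\sum_{i,j}V_{ij}(u_i-u_j)+\sum_iV_i(u_i),\tag{1}$$
where $V_{ij}$ and $V_i$ are convex. These functions may depend in any way on $n$ and on the data. For the $\mathtt p$-Laplacian, $V_{ij}(t)=w_{ij}|t|^{\mathtt p}$, with the temperature absorbed into the weights.

Let $\mathcal I_n$ extend functions from $\mathcal M_n$ to $\mathcal M$ by the nearest-neighbor rule, with ties broken in a fixed way. We study the possible weak limits of the push-forwards $\mathcal I_{n\sharp}\pi_n$ as probability measures on $L^2(\gamma)$. This is the notion of convergence used by García Trillos et al. (2020).

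### 1.2 Literature

#### 1.2.1 Graph-Based Learning with Few Labels

Nadler et al. (2009) identified the degeneracy of Laplacian regularization. Graph $\mathtt p$-Laplacians were proposed by Zhou and Schölkopf (2005), and the threshold $\mathtt p>m$ was studied by El Alaoui et al. (2016) and Slepčev and Thorpe (2019). Calder and Slepčev (2020) obtained well-posed limits by reweighting.

Bayesian continuum limits were established by García Trillos and Sanz-Alonso (2018), García Trillos et al. (2020) and Dunlop et al. (2020). See García Trillos et al. (2022) for a survey. These works build on Gaussian priors.

#### 1.2.2 Non-Gaussian Priors and Random Surfaces

The closest precedent is Lassas and Siltanen (2004), who showed that total variation priors on an interval lose their edge-preserving character under mesh refinement.

On lattices, (1) is a random surface model. Fluctuation bounds are due to Brascamp et al. (1975), Miłoś and Peled (2015) and, for $|t|^{\mathtt p}$, Magazinov and Peled (2022). Recent work on free field behavior includes Buchholz et al. (2026) and OpenAI (2026). These results concern a fixed potential on a homogeneous lattice. They leave open whether inhomogeneous, long-range or $n$-dependent penalties can do better.

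For Gaussian priors the maximum principle is a linear condition, closely related to the Lebesgue constant condition of Song et al. (2013). In that case our conclusion is in the spirit of the classical fact that planar Brownian motion does not hit points. The subject of this paper is the non-Gaussian case, where the posterior mean is nonlinear and no Cameron–Martin space is available.

#### 1.2.3 Tools

The proof adapts four known ideas:

- the normal contractions of Beurling and Deny (1959);
- the variational formula for marginals of Ball et al. (2003);
- the interpolation method of Slepian (1962);
- driving several filtering problems with the same innovations, as in Klartag and Lehec (2025).

We combine them with an adaptive choice of labeled inputs, made possible by a topological argument.

### 1.3 Paper Organization and Main Contributions

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their sharpness and scope. Proofs are in the appendices.

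The main contributions are Theorem 6, which describes the continuous limits of first-order graph priors, and Theorem 9, which underlies it and makes no reference to graphs.

## 2. Setting

We write $Q[h]=\langle h,Qh\rangle$ and use $|\cdot|$ for the Euclidean norm. The dimension of a compact metric space is its covering dimension.

### 2.1 Markovian Matrices

A function $\varphi:\mathbb R^k\to\mathbb R$ is *admissible* if it is odd, $C^1$ and $1$-Lipschitz. It acts on vectors $z^1,\dots,z^k\in\mathbb R^N$ coordinate by coordinate.

**Definition 1.** Let $K\ge1$. A symmetric matrix $Q$ is *$K$-Markovian* if
$$Q[\varphi(z^1,\dots,z^k)]\le K\sum_{l=1}^kQ[z^l]$$
for all $k$, all vectors $z^l$ and all admissible $\varphi$.

This is a chain rule for first derivatives. The $K$-Markovian matrices form a closed convex cone, and taking $\varphi=0$ shows that they are positive semidefinite. For any symmetric $Q$,
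$$Q[h]=\sum_{i<j}|Q_{ij}|\bigl(h_i+\operatorname{sgn}(Q_{ij})h_j\bigr)^2+\sum_i\Bigl(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Bigr)h_i^2 .$$
Hence $Q$ is $1$-Markovian whenever $Q_{ii}\ge\sum_{j\neq i}|Q_{ij}|$ for all $i$. This includes every weighted graph Laplacian. Moreover, if $L$ is $1$-Markovian and $L\preceq Q\preceq KL$, then $Q$ is $K$-Markovian.

### 2.2 Continuum Learning Setting

Let $\mathcal X$ be a compact metric space and $\pi$ a Borel probability measure on $C(\mathcal X)$. No moment condition is imposed. A *design* is a list $x_1,\dots,x_p\in\mathcal X$, with repetitions allowed, and we write $\mathbf u=(u(x_1),\dots,u(x_p))$.

For labels $y\in\mathbb R^p$ with Gaussian noise of variance $1/\tau$, the negative log-evidence and the posterior are
$$H(y)=-\log\int e^{-\frac\tau2|y-\mathbf u|^2}\pi(du),\qquad \mu^y(du)=e^{H(y)-\frac\tau2|y-\mathbf u|^2}\pi(du).$$
The function $H$ is smooth, and
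$$\nabla^2H(y)=\tau I-\tau^2\operatorname{Cov}_{\mu^y}(\mathbf u).\tag{2}$$

**Definition 2.** The prior $\pi$ is *first-order with constant $K$* if $\nabla^2H(y)$ is $K$-Markovian for every design, every $\tau>0$ and every $y$.

**Definition 3.** The prior $\pi$ is *one-dimensional* if there are $w\in C(\mathcal X)$, a compact metric space $\mathcal Y$ with $\dim\mathcal Y\le1$, and a continuous map $\chi:\mathcal X\to\mathcal Y$ such that every $u$ in the support of $\pi$ has the form
$$u=w+v\circ\chi,\qquad v\in C(\mathcal Y).$$

### 2.3 Discrete Learning Setting

Call $R\in C^2(\mathbb R^N)$ *$K$-regular* if its Hessian is everywhere $K$-Markovian and lies between two fixed positive multiples of the identity.

**Definition 4.** A *first-order graph prior with constant $K$* is a probability measure on $\mathbb R^n$ that is a weak limit of measures proportional to $e^{-R(u)}du$ with $R$ $K$-regular.

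**Proposition 5.** *Suppose that $0<\int e^{-R}<\infty$ and that $R$ is a finite sum of terms of the following kinds, with nonnegative weights:*

1. *$V(u_i-u_j)$ or $V(u_i)$, where $V:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous, and may vary from term to term;*
2. *hypergraph total variation terms $w_S(\max_Su-\min_Su)$;*
3. *vertex-based terms $\bigl(\sum_jw_{ij}(u_i-u_j)^2\bigr)^{\mathtt p/2}$ with a fixed $\mathtt p\in(1,\infty)$.*

*Then $e^{-R}$ defines a first-order graph prior. One may take $K=1$ if there are no terms of the third kind, and $K=\max\{\mathtt p-1,(\mathtt p-1)^{-1}\}$ otherwise.*

The first kind includes reweighted Laplacians, graph total variation, pairwise $\mathtt p$-Laplacians with any $\mathtt p=\mathtt p_n\ge1$, and hard Lipschitz constraints. It also includes Gaussian, probit and logistic likelihoods at vertices, so the results below apply directly to the corresponding graph posteriors. The third kind is the regularizer of Zhou and Schölkopf (2005), up to their normalization of vertex values by degrees.

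## 3. Main Results

### 3.1 Continuum Limits

**Theorem 6.** *Let $\pi_n$ be first-order graph priors on arbitrary point clouds $\mathcal M_n\subset\mathcal M$, with a constant $K$ independent of $n$. Suppose that $\mathcal I_{n\sharp}\pi_n$ converges weakly on $L^2(\gamma)$ to a measure $\pi$ with $\pi(C(\mathcal M))=1$. Then $\pi$ is one-dimensional.*

Nothing is assumed about the sampling of the inputs, the connectivity of the graph or the size of the weights. The statistical consequences are as follows.

**Corollary 7.** *Let $m\ge2$ and let $\pi$ be a one-dimensional prior on $C(\mathcal M)$.*

1. *Every nonempty open subset of $\mathcal M$ contains a deterministic compact set of dimension at least $m-1$ on which $u-w$ is almost surely constant.*
2. *The support of $\pi$ lies in a closed affine hyperplane of $C(\mathcal M)$, and $\pi$ is singular with respect to every Matérn prior $N(0,(\alpha I-\Delta_{\mathcal M})^{-s/2})$ with $\alpha>0$ and $s>m$.*

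Any posterior that has a density with respect to $\pi$ inherits both properties. Whatever the labels, it reports zero uncertainty about increments along the sets in part 1. It also stays a fixed uniform distance away from any true function outside the hyperplane.

Under symmetry the degeneracy is complete, and continuity may be replaced by any positive amount of smoothness.

**Corollary 8.** *Let $\mathcal M=\mathbb S^m$ with $m\ge2$. Let $\pi$ be a rotation-invariant weak limit on $L^2(\gamma)$ of $\mathcal I_{n\sharp}\pi_n$, for first-order graph priors with a common constant. Suppose that draws from $\pi$ are almost surely continuous, or that for some $\beta>0$ they almost surely satisfy*
$$N(u):=\sup_{0<t\le1}t^{-\beta}\|u-e^{t\Delta_{\mathcal M}}u\|_{L^1}<\infty .\tag{3}$$
*Then $\pi$ is supported on constant functions.*

Condition (3) holds for functions of bounded variation and in every Sobolev space of positive order. Rotation invariance is automatic if the inputs are independent and uniform, the energy depends on them only through pairwise distances, and the priors converge in probability to a deterministic limit.

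In particular, no choice of $\mathtt p$, connectivity $\varepsilon_n$ and temperature gives the pairwise $\mathtt p$-Laplacian prior on $\varepsilon_n$-graphs over the sphere a deterministic limit law with continuous nonconstant draws.

### 3.2 The Maximum Principle

**Theorem 9.** *Let $\mathcal X$ be a compact metric space. Every first-order prior on $C(\mathcal X)$ is one-dimensional.*

Let $\hat u^y=\int\mathbf u\,d\mu^y$ be the posterior mean at the labeled inputs. We say that $\pi$ obeys the *maximum principle* if, for all designs and noise levels,
$$\|\hat u^y-\hat u^{y'}\|_\infty\le\|y-y'\|_\infty\qquad\text{for all }y,y'.$$
In words, changing each label by at most $c$ changes each fitted value by at most $c$.

**Corollary 10.** *Every prior on $C(\mathcal X)$ that obeys the maximum principle is one-dimensional. In particular, if $m\ge2$, no prior with full support in $C(\mathcal M)$ obeys it.*

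**Remark 11.** The mechanism is, informally, the following. With total label precision $q$, a Bayesian method tracks any plausible function at a cost in log-evidence that is bounded in $q$. For a first-order prior, Lipschitz functions of such signals are also cheap, including oscillations with wavelength and amplitude of order $q^{-1/2}$. In two dimensions a cell of that size carries only bounded precision. Continuity of the draws then prevents the posterior from fitting these oscillations, so they cannot be cheap.

## 4. Sharpness and Scope

### 4.1 Dimension One Is Attained

Let $\chi:\mathcal M\to(0,\infty)$ be continuous, with distinct values $\chi_1<\dots<\chi_n$ at the inputs. The energy
$$R(u)=\frac{u_1^2}{2\chi_1}+\sum_{i<n}\frac{(u_{i+1}-u_i)^2}{2(\chi_{i+1}-\chi_i)}$$
has the form (1). It gives the law of $(B(\chi_i))_i$ for a Brownian motion $B$. If the inputs become dense, the limit is the law of $B\circ\chi$. So the bound in Definition 3 cannot be lowered, and Corollary 8 fails without symmetry.

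### 4.2 The Role of the Order

The priors of García Trillos et al. (2020) are log-concave and converge to Matérn priors. Convexity alone is therefore not the obstruction. Every positive definite matrix is $K$-Markovian for some $K$, and the substance of the hypothesis in Theorem 6 is that $K$ does not grow with $n$.

### 4.3 What Is Not Proved

The results give no rate in $n$. They do not cover nonconvex energies or the vertex-based energy with $\mathtt p=1$. Outside Corollary 8, they say nothing about limits with discontinuous draws.

## Appendix A. Two Lemmas on Markovian Hessians

The first lemma shows that integrating out a variable does not increase $K$.

**Lemma 12.** *If $R$ is $K$-regular on $\mathbb R^N\times\mathbb R$, then $W(x)=-\log\int e^{-R(x,t)}dt$ is $K$-regular on $\mathbb R^N$.*

**Proof.** Fix $x$ and $h\in\mathbb R^N$. Let $E$ denote expectation in $t$ under the density proportional to $e^{-R(x,t)}$, and put $g(t)=\langle h,\nabla_xR(x,t)\rangle$. The Hessian bounds justify differentiation under the integral. Thus $W\in C^2$ and
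$$\nabla^2W(x)[h]=E\,\nabla_x^2R[h]-\operatorname{Var}g .$$

Let $v\in C^1(\mathbb R)$, with $v$ and $v'$ of polynomial growth, and set $\mathcal Dv=v'-v\,\partial_tR$. Integration by parts gives
$$E\,\mathcal Dv=0,\qquad E[g\,\mathcal Dv]=-E[g'v],\qquad E(\mathcal Dv)^2=E[(v')^2+v^2\partial_t^2R].$$
Therefore
$$E\bigl[\nabla^2R[(h,v)]+(v')^2\bigr]=\nabla^2W(x)[h]+E(g-Eg-\mathcal Dv)^2.$$

The last term vanishes for
$$v(t)=\int_{-\infty}^t(g(s)-Eg)\,e^{R(x,t)-R(x,s)}ds=-\int_t^\infty(g(s)-Eg)\,e^{R(x,t)-R(x,s)}ds .$$
To check its growth, use the first expression to the left of the minimizer of $R(x,\cdot)$ and the second to the right. In both cases strong convexity bounds the exponent by a negative multiple of $(s-t)^2$. Since $g$ grows at most linearly, so does $v$, and $v'=g-Eg+v\,\partial_tR$ grows at most quadratically. We obtain the formula of Ball et al. (2003):
$$\nabla^2W(x)[h]=\min_vE\bigl[\nabla^2R[(h,v)]+(v')^2\bigr].\tag{4}$$

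By (4), $W$ inherits both Hessian bounds of $R$. Given $z^1,\dots,z^k$, let $v^l$ attain the minimum for $h=z^l$. For $h=\varphi(z^1,\dots,z^k)$, test (4) with $v=\varphi(v^1,\dots,v^k)$. For every $t$,
$$\nabla^2R[(h,v)]\le K\sum_l\nabla^2R[(z^l,v^l)],\qquad (v')^2\le\sum_l\bigl((v^l)'\bigr)^2 .$$
Since $K\ge1$, this gives $\nabla^2W[h]\le K\sum_l\nabla^2W[z^l]$. ∎

The second lemma turns Definition 1 into a bound on finite differences.

**Lemma 13.** *Let $H\in C^2(\mathbb R^p)$ have a $K$-Markovian Hessian everywhere. Given $y^1,\dots,y^k$ with average $\bar y$, set*
$$z^l=y^l-\bar y,\qquad \Gamma=\frac1k\sum_lH(y^l)-H(\bar y).$$
*There is $c=c(k,K)>0$ such that, for every admissible $\varphi$, the vector $h=c\,\varphi(z^1,\dots,z^k)$ satisfies*
$$\tfrac12H(\bar y+h)+\tfrac12H(\bar y-h)-H(\bar y)\le\Gamma .$$

**Proof.** Put $f=K^{-1/2}\varphi(z^1,\dots,z^k)$. Let $(\xi,\zeta)$ be uniform on the unit ball of $\mathbb R^k\times\mathbb R$, and let $\kappa=(1-|\xi|^2-\zeta^2)/2$. Since $\kappa$ vanishes on the sphere, for $F\in C^1$ we have
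$$E[\xi_lF]=E[\kappa\,\partial_{\xi_l}F],\qquad E[\zeta F]=E[\kappa\,\partial_\zeta F].$$
For $0\le t\le\pi/2$ define
$$Y_t=\bar y+\frac1k\Bigl(\cos t\sum_l\xi_lz^l+\sin t\;\zeta f\Bigr).$$
The two identities give
$$\frac d{dt}EH(Y_t)=\frac{\sin t\cos t}{k^2}\,E\Bigl[\kappa\Bigl(\nabla^2H(Y_t)[f]-\sum_l\nabla^2H(Y_t)[z^l]\Bigr)\Bigr]\le0 .$$

Let $\bar\xi$ be the average of the $\xi_l$. Then $Y_0=\sum_lk^{-1}(1+\xi_l-\bar\xi)y^l$. This is a convex combination because $|\xi_l-\bar\xi|\le|\xi|\le1$, and each weight has mean $1/k$. As $H$ is convex, $EH(Y_0)\le k^{-1}\sum_lH(y^l)$.

At the other endpoint, Jensen's inequality conditional on the sign of $\zeta$ gives
$$EH(Y_{\pi/2})\ge\tfrac12H(\bar y+h)+\tfrac12H(\bar y-h),$$
with $c=E|\zeta|/(k\sqrt K)$. ∎

## Appendix B. Proof of Theorem 9

We construct label vectors whose gap $\Gamma$ has bounded expectation. We then show that, if the prior is not one-dimensional, $\Gamma$ is arbitrarily large with probability at least $1/2$.

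**Step 0: Reduction.** Let $w_1,w_2,\dots$ be dense in the support of $\pi$. Define
$$\chi(x)=(w_l(x)-w_1(x))_{l\ge1}\in\mathbb R^{\mathbb N},\qquad\mathcal Y=\chi(\mathcal X).$$
The space $\mathcal Y$ is compact and metrizable. For $u$ in the support, $u-w_1$ is constant on the fibers of the quotient map $\chi$. Hence $u=w_1+v\circ\chi$ with $v\in C(\mathcal Y)$.

The law of $v$ is first-order with the same constant, because designs in $\mathcal Y$ lift to $\mathcal X$ and subtracting $w_1$ only translates $H$. Replacing $\mathcal X$ by $\mathcal Y$, we may assume that the functions $w_l-w_1$ separate points. Suppose for contradiction that $\dim\mathcal X\ge2$.

By the Eilenberg–Otto theorem (Engelking, 1978, Theorem 1.7.9), there are two pairs $(A_1,A_1')$ and $(A_2,A_2')$ of disjoint nonempty closed sets such that any two closed sets separating the respective pairs intersect. In particular, if $F_1,F_2$ are continuous and $F_i$ is negative on $A_i$ and positive on $A_i'$, then $F_1$ and $F_2$ have a common zero.

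For functions $f_1,\dots,f_k$, write $\mathbf f(x)\in\mathbb R^k$ for the vector $(f_l(x))_l$ minus its average. By compactness we can fix $k$ and $b>0$ so that the map $\mathbf w$ formed from $w_1,\dots,w_k$ satisfies
$$\operatorname{dist}\bigl(\mathbf w(A_i),\mathbf w(A_i')\bigr)\ge3b,\qquad i=1,2.$$
Define
$$G(z)=\bigl(\operatorname{dist}(z,\mathbf w(A_1)),\ \operatorname{dist}(z,\mathbf w(A_2))\bigr),\qquad r=\min\{1/2,\ b/(2\sqrt k)\}.$$
Let $\mathcal B_l\subset C(\mathcal X)$ be the closed ball of radius $r$ about $w_l$, so that $\pi(\mathcal B_l)>0$.

If $f_l\in\mathcal B_l$ for all $l$, then $|\mathbf f-\mathbf w|<b$ everywhere. Thus $G_i\circ\mathbf f<b$ on $A_i$ and $G_i\circ\mathbf f>2b$ on $A_i'$. It follows that
$$G(\mathbf f(\mathcal X))\supset[b,2b]^2 .\tag{5}$$
From now on, $C$ denotes constants that depend only on $k$, $b$ and $K$.

**Step 1: An adaptive design.** For a large integer $q$, set
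$$p=q^2,\qquad\tau=1/q .$$
Let $g_1,\dots,g_p$ list a square grid of spacing $b/q$ in $[b,2b]^2$. Fix a dense sequence in $\mathcal X$, and let $\eta_1,\dots,\eta_p$ be independent standard Gaussians. Starting from $\nu_0^l=\pi(\,\cdot\mid\mathcal B_l)$ for $l=1,\dots,k$, repeat the following for $j=1,\dots,p$.

1. Compute the means $f_l(x)=\int u(x)\,\nu^l_{j-1}(du)$.
2. Let $x_j$ be the first point of the dense sequence with $|G(\mathbf f(x_j))-g_j|<1/q$.
3. Set $a_j^l=f_l(x_j)$ and $y_j^l=a_j^l+\eta_j/\sqrt\tau$.
4. Update $\nu_j^l(du)\propto e^{-\frac\tau2(y_j^l-u(x_j))^2}\nu_{j-1}^l(du)$.

By dominated convergence $f_l\in\mathcal B_l$, so $x_j$ exists by (5). The variables $x_j$ and $a_j^l$ are *predictable*, meaning that they are measurable functions of $\eta_1,\dots,\eta_{j-1}$.

Let $H$ and $\mu^y$ refer to the original prior $\pi$ and to this random design. Define $\bar y$, $z^l$ and $\Gamma$ as in Lemma 13, and let $\bar a=k^{-1}\sum_la^l$. By convexity, $\Gamma\ge0$.

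The noise is common to all $l$, so $z_j:=(z_j^l)_l$ equals the vector $\mathbf f(x_j)$ of stage $j$. Since $G$ is Lipschitz, counting grid points gives
$$\#\{j:|z_j-z|\le t\}\le Cq^2t^2\qquad(z\in\mathbb R^k,\ t\ge1/q).$$
Summing over dyadic shells, we obtain
$$\sum_j\bigl(1+|z_j-z|/\rho\bigr)^{-3}\le Cq^2\rho^2\qquad(z\in\mathbb R^k,\ \rho\ge1/q).\tag{6}$$

**Step 2: Upper bound on $\Gamma$.** For a predictable sequence $a$ and a Borel set $S\subset C(\mathcal X)$, put
$$Z_S(a)=\int_S\prod_j\exp\Bigl(\sqrt\tau\,(u(x_j)-a_j)\eta_j-\frac\tau2(u(x_j)-a_j)^2\Bigr)\pi(du),$$
and write $Z=Z_{C(\mathcal X)}$. For fixed $u$, each factor has conditional mean one. Using this and completing the square, with $y=a+\eta/\sqrt\tau$, we find
$$\mathbb EZ_S(a)=\pi(S),\qquad Z(a)=e^{|\eta|^2/2-H(y)},\qquad\mu^y(S)=\frac{Z_S(a)}{Z(a)} .\tag{7}$$

The update rule gives $Z(a^l)\ge Z_{\mathcal B_l}(a^l)=\pi(\mathcal B_l)\prod_j\ell_j$, where
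$$\ell_j=\int e^{\sqrt\tau\,v\eta_j-\tau v^2/2}\,d\nu_{j-1}^l,\qquad v=u(x_j)-a_j^l .$$
Under $\nu^l_{j-1}$ the variable $v$ is centered and $|v|\le1$. Jensen's inequality gives $\ell_j\ge e^{-\tau/2}\ge1/2$.

Let $\mathbb E_j$ denote expectation over $\eta_j$ alone, and let $\tilde v$ be an independent copy of $v$. Then $\mathbb E_j\ell_j=1$ and
$$\mathbb E_j(\ell_j-1)^2=\iint\bigl(e^{\tau v\tilde v}-1-\tau v\tilde v\bigr)\,d\nu^l_{j-1}\,d\nu^l_{j-1}\le\tau^2 .$$
Since $-\log\ell\le(1-\ell)+(1-\ell)^2/\ell$, we get $\mathbb E_j(-\log\ell_j)\le2\tau^2$. As $p\tau^2=1$,
$$\frac1k\sum_l\mathbb E\bigl(-\log Z(a^l)\bigr)\le C_0:=2+\frac1k\sum_l\log\frac1{\pi(\mathcal B_l)} .$$

By (7), $\Gamma=\log Z(\bar a)-k^{-1}\sum_l\log Z(a^l)$. All these logarithms are integrable: each $Z$ has mean one and, since $\ell_j\ge1/2$ and $\Gamma\ge0$, is bounded away from zero. Jensen's inequality gives $\mathbb E\log Z(\bar a)\le0$. Together with $\Gamma\ge0$, this yields
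$$\mathbb E\Gamma\le C_0,\qquad\mathbb E\bigl(-\log Z(\bar a)\bigr)\le C_0 .\tag{8}$$
The constant $C_0$ does not depend on $q$.

**Step 3: Regularity of the posterior at $\bar y$.** Fix $\epsilon>0$ and a partition of $\mathcal X$ into $J$ cells. Let $\mathcal C$ be the closed set of functions whose oscillation on each cell is at most $\epsilon$. By uniform continuity, $\pi(\mathcal C^c)\to0$ as the mesh of the partition tends to zero.

Since $(\log Z)_+\le Z$, (8) implies $\mathbb E(\log Z(\bar a))_-\le C_0+1$. By Markov's inequality, each of the events
$$Z(\bar a)<e^{-4(C_0+1)},\qquad Z_{\mathcal C^c}(\bar a)>4\pi(\mathcal C^c)$$
has probability at most $1/4$. Hence, on an event $\Omega_0$ of probability at least $1/2$,
$$\mu^{\bar y}(\mathcal C^c)\le4e^{4(C_0+1)}\pi(\mathcal C^c).\tag{9}$$

**Step 4: Lower bound on $\Gamma$.** Fix the outcome of $\eta$. With $c$ from Lemma 13, define $\lambda$ and $\rho$ by
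$$\lambda=16(C_0+1),\qquad c^2\rho^2=\lambda/q .$$
Let $\omega\in\mathbb R^k$ have a fixed smooth even density supported in the unit ball. Let $u,u'\sim\mu^{\bar y}$, with $\omega,u,u'$ independent, and write $E'$ and $P'$ for expectation and probability in these three variables. Set
$$h_j=c\rho\sin\bigl(\langle\omega,z_j\rangle/\rho\bigr),\qquad D=\tau\langle h,\mathbf u-\mathbf u'\rangle .$$
Note that $\tau|h|^2\le\lambda$.

The function $\psi(z)=E'\cos\langle\omega,z\rangle$ satisfies $|\psi(z)|\le C(1+|z|)^{-3}$. The matrix $M=E'[hh^{\mathsf T}]$ has entries
$$M_{ij}=\frac\lambda{2q}\Bigl[\psi\Bigl(\frac{z_i-z_j}\rho\Bigr)-\psi\Bigl(\frac{z_i+z_j}\rho\Bigr)\Bigr].$$
Apply (6) with $z=\pm z_i$ to bound its absolute row sums, and with $z=0$ to bound its trace from below. For large $q$ we obtain
$$\|M\|_{\rm op}\le C\lambda^2,\qquad\tau\operatorname{tr}M\ge\frac\lambda2\Bigl(1-\frac{C\lambda}q\Bigr)\ge\frac\lambda4 .\tag{10}$$

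From the definition of $H$,
$$\tfrac12H(\bar y+h)+\tfrac12H(\bar y-h)-H(\bar y)=\frac\tau2|h|^2-\frac12\log E'[e^D\mid\omega].\tag{11}$$
The function $z\mapsto\rho\sin(\langle\omega,z\rangle/\rho)$ is admissible, so Lemma 13 bounds (11) by $\Gamma$ for every $\omega$. Averaging, and using (10) and Jensen's inequality, gives
$$\Gamma\ge\frac\lambda8-\frac12\log E'e^D .\tag{12}$$

Identity (11) for $2h$, together with the convexity of $H$, gives $E'e^{2D}\le e^{4\lambda}$. By Cauchy–Schwarz,
$$E'e^D\le e+e^{2\lambda}P'(D>1)^{1/2}.\tag{13}$$

To bound this probability, let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the vectors whose $j$th entry depends only on the cell containing $x_j$. Its rank is at most $J$. By (2) and convexity, $\operatorname{Cov}_{\mu^{\bar y}}(\mathbf u)\preceq qI$, so
$$E'|\Pi(\mathbf u-\mathbf u')|^2\le2Jq.$$
If $u,u'\in\mathcal C$, then $|(I-\Pi)(\mathbf u-\mathbf u')|^2\le4\epsilon^2q^2$. Averaging first over $\omega$ and using (10),
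$$E'[D^2;\,u,u'\in\mathcal C]\le\tau^2\|M\|_{\rm op}(2Jq+4\epsilon^2q^2)\le C\lambda^2(J/q+\epsilon^2).$$
Chebyshev's inequality and (9) now give, on $\Omega_0$,
$$P'(D>1)\le C\lambda^2\epsilon^2+8e^{4(C_0+1)}\pi(\mathcal C^c)+C\lambda^2J/q .\tag{14}$$

**Step 5: Conclusion.** Choose first $\epsilon$, then the partition, and finally $q$, so that the right side of (14) is at most $e^{-4\lambda}$. On $\Omega_0$, (13) gives $E'e^D\le e+1<e^2$, and (12) gives
$$\Gamma\ge\lambda/8-1=2C_0+1.$$
Since $\Gamma\ge0$ and $\mathbb P(\Omega_0)\ge1/2$, we obtain $\mathbb E\Gamma\ge C_0+1/2$. This contradicts (8). ∎

## Appendix C. Proofs of Theorem 6 and the Corollaries

**Proof of Theorem 6.** By Theorem 9 it suffices to show that $\pi$ is first-order with constant $K$.

*Step 1: Continuity of the Hessian.* For fixed $\tau$ and $y$, the posterior moments in (2) are ratios of integrals of bounded continuous functions of $\mathbf u$, with positive denominator. Thus $\nabla^2H(y)$ is continuous under weak convergence of the law of $\mathbf u$. The property of being $K$-Markovian passes to such limits.

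*Step 2: Graph priors.* Suppose $\pi_n\propto e^{-R}$ with $R$ $K$-regular, and take a design of vertices $i_1,\dots,i_p$. The function
$$(y,u)\longmapsto R(u)+\frac\tau2\sum_j(y_j-u_{i_j})^2$$
is $K$-regular on $\mathbb R^{p+n}$, since the added term contributes a graph Laplacian to the Hessian. Applying Lemma 12 $n$ times shows that $\nabla^2H$ is $K$-Markovian. By Step 1, the same holds for every first-order graph prior with constant $K$.

*Step 3: The limit.* By Skorokhod's theorem we may realize $u_n\sim\pi_n$ and $u\sim\pi$ so that $\mathcal I_nu_n\to u$ in $L^2(\gamma)$ almost surely. The convergence then holds in measure on the product of the probability space with $\mathcal M$, and hence almost everywhere along a subsequence.

By Fubini's theorem, along that subsequence $\mathcal I_nu_n(x)\to u(x)$ almost surely for every $x$ in a set of full measure. Each $\mathcal I_nu_n(x)$ is a vertex value. Steps 1 and 2 therefore give the property in Definition 2 for all designs in this dense set. Since $u$ is continuous, Step 1 extends it to all designs. ∎

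**Proof of Corollary 7.** Let $B$ be a closed coordinate ball inside the open set. Hurewicz's theorem (Engelking, 1978, Theorem 1.12.4) gives
$$\dim B\le\dim\mathcal Y+\sup_{t\in\mathcal Y}\dim\bigl(B\cap\chi^{-1}(t)\bigr).$$
So some fiber in $B$ has dimension at least $m-1$, which proves part 1.

This fiber contains two points $x\ne x'$. The support of $\pi$ lies in the hyperplane
$$\{u:\ u(x)-u(x')=w(x)-w(x')\}.$$
Under a Matérn prior, $u(x)-u(x')$ is Gaussian with positive variance, because Laplace–Beltrami eigenfunctions separate points. The hyperplane is therefore a null set for that prior. ∎

**Proof of Corollary 8.** We first show that (3) implies continuity. We use three facts from Borell (1974):

- Log-concavity is preserved by continuous linear maps and by weak limits.
- An almost surely finite measurable seminorm is integrable under a log-concave measure.
- A real log-concave variable satisfies $(E|X|^r)^{1/r}\le C_rE|X|$ for $r\ge1$.

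Thus $\pi$ is log-concave and $EN(u)<\infty$.

Write $P_t=e^{t\Delta_{\mathcal M}}$, $t_j=2^{-j}$ and $d_j=(P_{t_j}-P_{3t_j})u$ for $j\ge2$. Then $E\|d_j\|_{L^1}\le Ct_j^\beta$. The law of $d_j(x)$ is log-concave and does not depend on $x$, so $E\|d_j\|_{L^r}\le C_rt_j^\beta$ for every $r\ge1$. The heat kernel bound $\|P_t\|_{L^r\to L^\infty}\le Ct^{-m/(2r)}$ gives
$$E\|P_{2t_j}u-P_{4t_j}u\|_\infty=E\|P_{t_j}d_j\|_\infty\le C_rt_j^{\beta-m/(2r)} .$$
For large $r$ this is summable. Hence $P_{t_j}u$ converges uniformly almost surely, and $u$ has a continuous representative.

In either case, Theorem 6 and Corollary 7 provide two distinct, non-antipodal points, at distance $d_0$ say, whose increment is deterministic. Rotations act transitively on ordered pairs at distance $d_0$. All such pairs therefore have the same deterministic increment, and reversing the order shows that it is zero. Any two points are joined by finitely many steps of length $d_0$. So $u$ is almost surely constant on a countable dense set, and hence everywhere. ∎

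**Proof of Corollary 10.** The Jacobian of $y\mapsto\hat u^y$ is $\tau\operatorname{Cov}_{\mu^y}(\mathbf u)$. The maximum principle bounds its absolute row sums by one. By (2), the matrix $Q=\nabla^2H(y)$ satisfies $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ and is $1$-Markovian. Theorem 9 and Corollary 7 complete the proof. ∎

## Appendix D. Verification of Hypotheses for Graph Regularizers

We prove Proposition 5. For $0<\epsilon<1$ we replace each term of $R$ by a $C^2$ function with bounded $K$-Markovian Hessian that converges to it pointwise as $\epsilon\to0$.

### D.1 Pairwise and Vertex Terms

Replace $V$ by its Moreau envelope $\inf_s\{V(s)+(t-s)^2/(2\epsilon)\}$, convolved with an even mollifier supported in $[-\epsilon,\epsilon]$. The envelope increases to $V$, and the convolution changes it by at most $\epsilon/2$. The resulting second derivative lies in $[0,1/\epsilon]$. The Hessian of the term is thus the Laplacian of a single edge or a nonnegative diagonal matrix.

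### D.2 Hypergraph Terms

Replace $\max_Su$ by $\epsilon\log\sum_{i\in S}e^{u_i/\epsilon}$, and treat $-\min_Su=\max_S(-u)$ in the same way. The Hessian is $\epsilon^{-1}(\operatorname{diag}\theta-\theta\theta^{\mathsf T})$ for a probability vector $\theta$. This is a graph Laplacian with bounded weights.

### D.3 Vertex-Based Terms

Such a term is $F(L[u])$, where $L$ is a graph Laplacian and $F(t)=t^{\mathtt p/2}$. Define $F_\epsilon$ by
$$F_\epsilon(0)=0,\qquad F_\epsilon'(t)=\frac{\mathtt p}2\Bigl(\frac{t+\epsilon}{1+\epsilon t}\Bigr)^{\mathtt p/2-1}.$$
Then $F'_\epsilon$ is bounded, and $2tF_\epsilon''/F_\epsilon'$ lies between $0$ and $\mathtt p-2$. The Hessian in direction $h$ is
$$2F_\epsilon'\,L[h]+4F_\epsilon''\,\langle u,Lh\rangle^2.$$
Since $\langle u,Lh\rangle^2\le L[u]L[h]$, it lies between $2F_\epsilon'\min\{1,\mathtt p-1\}L[h]$ and $2F_\epsilon'\max\{1,\mathtt p-1\}L[h]$. It is therefore $K$-Markovian with the stated $K$.

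### D.4 Passage to the Limit

Sum the approximations and add $\epsilon|u|^2$. This gives $K$-regular functions $R_\epsilon$ that converge to $R$ pointwise. When log-concave functions converge pointwise to a function with finite positive integral, their integrals converge (Artstein-Avidan et al., 2004, Lemma 3.2). By Scheffé's lemma, the normalized measures $e^{-R_\epsilon}du$ converge in total variation to the normalized measure $e^{-R}du$. ∎
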